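# Independence threshold for the macroscopic theorem of portfolio optimization and hidden risk-free assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki and Shinzato evaluated the minimal investment risk for one risk-free asset and $N-1$ independent risky assets observed over $\alpha(N-1)$ independent periods, with $\alpha>1$ fixed. We assume only that every $k$ assets, or every $k$ periods, are jointly distributed as in their model, and we locate a threshold at $k_c=2\log N/\log\alpha$. For subgaussian returns, their formula is an asymptotic upper bound whenever $k\to\infty$, and it is asymptotically exact whenever $k-k_c\to\infty$. For Gaussian returns and $k\le k_c-C\log\log N$, every nonnegative quadratic form lying below their formula is the limiting minimal risk of some such market. The opportunity loss can then take any value in $[\alpha/(\alpha-1),\infty]$. For Gaussian returns, we also determine up to logarithmic factors how many riskless portfolios such a market can hide.

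## 1. Introduction

In the portfolio optimization problem of Markowitz [1], an investor minimizes risk under constraints on budget and expected return. When the number of assets is comparable to the number of periods, the minimum for the realized returns (the quenched problem) differs from the minimum of the expected risk (the annealed problem). Replica analysis and random matrix theory describe this difference by macroscopic relations that are insensitive to the distribution of each return.

For instance, Pafka and Kondor studied how the difference depends on the ratio $\alpha$ of periods to assets [2]. Shinzato examined self-averaging of the minimal risk [3] and derived the opportunity loss $\alpha/(\alpha-1)$ under budget and return constraints [4]. Suzuki and Shinzato added a risk-free asset and obtained the minimal risk, the optimal ratio of the risk-free asset, and Tobin's separation theorem for the quenched problem [5]. For independent subgaussian returns, their formula follows rigorously from the Bai–Yin law for the extreme eigenvalues [6] and the isotropic Marchenko–Pastur law [7, 8].

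Limited independence has mainly been studied in computer science. It is well known that the trace method needs only $O(\log N)$-wise independence; see, for example, Nelson and Nguyen [9]. Alon and Nussboim constructed $k$-wise independent graphs that lack properties of random graphs [10]. Doron et al. determined, up to a constant factor, the independence needed for spectral sparsification [11]. Kong and Valiant [12] and Chewi et al. [13] used different spectra with matching moments to prove lower bounds on estimation and query complexity. O'Donnell and Zhao used duality and hypercontractivity to correct almost $k$-wise uniform bits to exactly $k$-wise uniform bits [14], improving on Alon et al. [15]. Rubinfeld and Xie treated finite product spaces [16].

However, these results do not locate the point at which the formula of [5] fails. The annealed problem sees only pairs of assets, whereas the formula assumes that all returns are independent. In this paper, we show that for Gaussian returns one needs independence of every $2\log N/\log\alpha$ assets, or of that many periods, up to an additive error $O(\log\log N)$. Below this threshold, provided that the order of independence still diverges, we describe all deterministic limits of the minimal risk. The sufficient condition is a refinement of the usual trace method and also covers subgaussian returns. The main contribution is the matching construction. It combines moment matching, as in [12, 13], with an extension of the correction in [14] to continuous variables.

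Section 2 defines the model and states the results. Section 3 proves the positive statements, and Section 4 constructs the counterexamples. Section 5 discusses the consequences, and Section 6 concludes. Two lemmas are proved in the appendices.

## 2. Mean variance model with limited independence

We use the model of [5]. There are $n=N-1$ risky assets and a risk-free asset with return $R_0$ and weight $N\rho$. Asset $i$ has return $r_i+\sqrt{v_i}\,\xi_{\mu i}$ in period $\mu=1,\dots,p$. Here $r_i$ and $v_i>0$ are deterministic, and $p=\alpha n+O(1)$ with $\alpha>1$ fixed. The minimal investment risk per asset at expected return $R$ is

$$
\varepsilon=\min\Big\{\frac1{2Nn}\sum_{\mu=1}^p\Big(\sum_{i=1}^n w_i\sqrt{v_i}\,\xi_{\mu i}\Big)^2:\ \frac1N\sum_{i=1}^n w_i=1-\rho,\ \ \frac1N\sum_{i=1}^n r_iw_i=R-\rho R_0\Big\}.
$$

Let $\Xi=(\xi_{\mu i})\in\mathbb R^{p\times n}$ and $W=\Xi^{\rm T}\Xi/p$. Let $A$ be the $n\times2$ matrix with rows $(1,r_i)/\sqrt{Nv_i}$. We assume that $A^{\rm T}A$ converges to a positive definite matrix $\Sigma$. The matrix $B=A(A^{\rm T}A)^{-1/2}$ has orthonormal columns. Define the symmetric $2\times2$ matrix $\Gamma$ by

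$$
c^{\rm T}\Gamma c=\min\{u^{\rm T}Wu:\ B^{\rm T}u=c\},
\tag{1}
$$

so that $\Gamma=(B^{\rm T}W^{-1}B)^{-1}$ when $W$ is invertible. Substituting $u_i=w_i\sqrt{v_i/N}$ gives

$$
\varepsilon=a^{\rm T}Q_Na,\qquad a=\begin{pmatrix}1-\rho\\R-\rho R_0\end{pmatrix},\qquad Q_N=\frac p{2n}(A^{\rm T}A)^{-1/2}\,\Gamma\,(A^{\rm T}A)^{-1/2}.
\tag{2}
$$

The formula of [5] states that $\Gamma\to(1-1/\alpha)I$. Equivalently,

$$
Q_N\to Q_*=\frac{\alpha-1}2\,\Sigma^{-1}.
\tag{3}
$$

Fix a subgaussian law with mean zero and variance one. In the *reference market*, the $\xi_{\mu i}$ are independent with this law. A market is *$k$-independent across assets* if every $k$ columns of $\Xi$ have the same joint law as in the reference market. It is *$k$-independent across periods* if the same holds for every $k$ rows. We call it *$k$-independent* if at least one of these conditions holds. Throughout, $k=k_N\ge2$ and

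$$
k_c=\frac{2\log N}{\log\alpha}.
$$

**Theorem 1.** *The following hold as $N\to\infty$.*

*(a) If $k\to\infty$, every sequence of $k$-independent markets satisfies $Q_N\preceq Q_*+o_P(1)I$.*

*(b) If $k-k_c\to+\infty$, every such sequence satisfies $Q_N\to Q_*$ in probability.*

*(c) Let the reference law be Gaussian. There is $C=C(\alpha)$ such that, if $k\le k_c-C\log\log N$, then for every $Q$ with $0\preceq Q\preceq Q_*$ there are $k$-independent markets with $Q_N\to Q$ in probability. Either type of $k$-independence may be prescribed.*

The threshold comes from eigenvalues of $W$ outside the Marchenko–Pastur interval $[\lambda_-(0),\lambda_+(0)]$, where

$$
\lambda_\pm(t)=1+\frac1\alpha\pm\frac{2\cosh t}{\sqrt\alpha}.
$$

Note that $\lambda_-(t_*)=0$ at $t_*=\frac12\log\alpha$.

**Theorem 2.** *(a) Fix $K$ and let $k\le K\log N$. For large $N$, every $k$-independent market and every $t>0$ satisfy*

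$$
E\,\#\{\text{eigenvalues of }W\text{ outside }(\lambda_-(t),\lambda_+(t))\}\le20Ne^{-(k-1)t}.
$$

*(b) Let the reference law be Gaussian. Fix $t>0$ and a nonnegative $\lambda^*\in\{\lambda_-(t),\lambda_+(t)\}$. There is $C=C(\alpha,t)$ such that, for integers $s=s_N$ with*

$$
1\le s\le Ne^{-kt}(\log N)^{-C},
\tag{4}
$$

*there are $k$-independent markets, of either prescribed type, in which $\lambda^*$ is an eigenvalue of multiplicity $s$ with probability tending to one.*

Below, constants may depend on $\alpha$, the reference law and other fixed parameters, and $N$ is sufficiently large.

## 3. Chebyshev polynomial method

Put $U=\frac{\sqrt\alpha}2\big(W-(1+1/\alpha)I\big)$. This rescaling maps $\lambda_\pm(t)$ to $\pm\cosh t$. For a deterministic unit vector $b$, let $\omega_b$ be the spectral measure of $W$ at $b$, so that $\int f\,d\omega_b=b^{\rm T}f(W)b$. We use three known facts about the reference market.

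- **(F1)** For every fixed $\ell$, the following holds with probability at least $1-n^{-\ell}$. The spectrum of $U$ lies in $[-1-n^{-1/2},1+n^{-1/2}]$, and each subinterval of $[-1,1]$ of length $\log^{-3}n$ contains at least $n/\log^5n$ eigenvalues.
- **(F2)** $E(1+\|W\|)^j\le C^j$ for $1\le j\le n$.
- **(F3)** $\omega_b$ converges weakly in probability to the Marchenko–Pastur law $\omega_{\rm MP}$, which satisfies $\int\lambda^{-1}d\omega_{\rm MP}=\alpha/(\alpha-1)$.

Fact (F1) follows from the rigidity theorem [8, Theorem 2.10], which places each eigenvalue within $n^{-2/3+o(1)}$ of its quantile, and from the square-root edges of $\omega_{\rm MP}$. Fact (F2) follows from the subgaussian norm bound [17, Theorem 4.4.5]. Fact (F3) follows from [8, Theorem 2.4].

Let $T_d$ be the Chebyshev polynomial of degree $d=O(\log n)$. On the event in (F1), $\|T_d(U)\|\le2$. In general, $\|T_d(U)\|\le(C+C\|W\|)^d$. By (F2) and the Cauchy–Schwarz inequality, with $\ell$ large, the exceptional event contributes $o(1)$ to $E\|T_d(U)\|^2$. Hence $E\|T_d(U)\|^2\le5$ in the reference market.

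Each monomial in ${\rm Tr}\,W^j$ involves at most $j$ assets and $j$ periods. Each monomial in $b^{\rm T}W^jb$ involves at most $j+1$ assets and $j$ periods. Therefore every $k$-independent market satisfies

$$
E\,{\rm Tr}\,T_d(U)^2\le5n\quad(2d\le k),\qquad E\,b^{\rm T}T_d(U)^2b\le5\quad(2d+1\le k).
\tag{5}
$$

We have $T_d(y)^2\ge e^{2dt}/4$ for $|y|\ge\cosh t$. Taking $d=\lfloor k/2\rfloor$ proves Theorem 2(a).

Next, suppose that $k\to\infty$. By (F2) and (F3), for each fixed $j$, $b^{\rm T}W^jb$ converges in $L^2$ to the $j$th moment of $\omega_{\rm MP}$ in the reference market. The squared error involves at most $2j+2$ assets or periods, so the same convergence holds in $k$-independent markets. Since $\omega_{\rm MP}$ has compact support, (F3) holds in these markets too. For $\tau>0$, Eq. (1) and polarization give

$$
\Gamma\preceq\big(B^{\rm T}(W+\tau I)^{-1}B\big)^{-1}\to\Big(\int\frac{d\omega_{\rm MP}}{\lambda+\tau}\Big)^{-1}I
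$$

in probability. Letting $\tau\downarrow0$ proves Theorem 1(a).

Finally, suppose that $k-k_c\to\infty$. We may decrease $k$ so that also $k\le2k_c$. Take $d=\lfloor(k-1)/2\rfloor$. By Eq. (5), the probability of an eigenvalue at or below $\lambda_-(t_*-1/d)$ is at most $20e^2n\alpha^{-d}$, which tends to zero. Since $\lambda_-'(t_*)<0$, all eigenvalues exceed $1/(Cd)$ with probability tending to one.

For $\lambda_0=\lambda_-(t_*/2)>0$, Eq. (5) also gives $E\,\omega_b([0,\lambda_0])\le20e^{-dt_*}$. Thus $\int_{[0,\lambda_0]}\lambda^{-1}d\omega_b\to0$ in probability. On $(\lambda_0,\infty)$ the integrand is bounded, so (F3) yields $b^{\rm T}W^{-1}b\to\alpha/(\alpha-1)$. Polarization proves Theorem 1(b).

## 4. Cumulant generating function and construction of markets

In this section the reference law is Gaussian. We move some eigenvalues while preserving the first power sums of the spectrum. A cumulant generating function shows that small groups of assets or periods barely detect the move. We then remove the remaining discrepancy exactly.

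### 4.1 Moving eigenvalues

**Lemma 1.** *Fix $K,t>0$. Let $1\le D\le K\log n$ and $s\ge1$ satisfy $se^{tD}\le n/\log^{22}n$. Suppose that each subinterval of $[-1,1]$ of length $\log^{-3}n$ contains at least $n/\log^5n$ of the real numbers $y_1,\dots,y_n$. Fix $y^*\in\{\pm\cosh t\}$. One can replace $s$ of the numbers by $y^*$, and move the others by $o(1)$ uniformly, without changing $\sum_iy_i^j$ for $j\le D$. The modification can be chosen measurably.*

The proof is in Appendix A.

### 4.2 Comparison of small submarkets

Call two measures *$(\delta,\eta)$-close* if

$$
\nu(E)\le(1+\delta)\nu'(E)+\eta\quad\text{and}\quad\nu'(E)\le(1+\delta)\nu(E)+\eta
$$

for every event $E$. This relation is preserved by mixtures and by applying the same randomized map to both measures.

**Lemma 2.** *Fix $K$ and let $q$ be large. Let $\Lambda,\Lambda'$ be real diagonal $q\times q$ matrices of norm at most $K$ whose diagonal entries have empirical variance at least $1/K$. Suppose that ${\rm Tr}\,\Lambda^j={\rm Tr}\,\Lambda'^j$ for $j\le D$, where $2\le D\le K\log q$. Let $V$ be a uniformly random $q\times m$ matrix with orthonormal columns, where $m\le K\log q$. Then the laws of $V^{\rm T}\Lambda V$ and $V^{\rm T}\Lambda'V$ are $(\delta,\eta)$-close, with*

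$$
\delta=q\Big(\frac{\log^5q}{\sqrt q}\Big)^{D+1},\qquad\eta=e^{-\log^5q}.
$$

*Proof.* After a common affine change, the diagonal entries $\lambda_i$ are bounded and have mean zero and variance one. Let $g_1,\dots,g_q$ be independent standard Gaussian vectors in $\mathbb R^m$, and put

$$
Y=\frac1{\sqrt{2q}}\sum_{i=1}^q\big(g_ig_i^{\rm T}-I,\ \lambda_i(g_ig_i^{\rm T}-I)\big).
$$

This is a pair of symmetric matrices. We regard it as a vector of dimension $d=m(m+1)=O(\log^2q)$, with the Frobenius norm $|\cdot|$. The matrix $V^{\rm T}\Lambda V$ has the law of

$$
\Big(\sum_ig_ig_i^{\rm T}\Big)^{-1/2}\Big(\sum_i\lambda_ig_ig_i^{\rm T}\Big)\Big(\sum_ig_ig_i^{\rm T}\Big)^{-1/2},
$$

which is a fixed function of $Y$. It therefore suffices to compare $Y$ with its counterpart $Y'$.

Let $L=\log^4q$. For a pair $\Theta=(\Theta_1,\Theta_2)$ of complex symmetric matrices, write $\Theta^{(i)}=\sqrt{2/q}\,(\Theta_1+\lambda_i\Theta_2)$. For $|\Theta|\le2L$, the cumulant generating function is

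$$
F(\Theta)=\log Ee^{\langle\Theta,Y\rangle}=\sum_{j\ge2}\frac1{2j}\sum_{i=1}^q{\rm Tr}\,(\Theta^{(i)})^j,
$$

where the pairing is bilinear. The $j$th term depends only on the first $j$ power sums of the $\lambda_i$, and $|\Theta^{(i)}|\le CL/\sqrt q$. Hence, uniformly for $|\Theta|\le2L$,

$$
F(\Theta)=\tfrac12\langle\Theta,\Theta\rangle+o(1),\qquad|F(\Theta)-F'(\Theta)|\le q(CL/\sqrt q)^{D+1}=o(\delta),
\tag{6}
$$

where $F'$ is the function for $Y'$.

We also need a bound at high frequencies. Let $z,\theta$ be real with $|z|\le L$, and set $M_i=(I-z^{(i)})^{-1/2}\theta^{(i)}(I-z^{(i)})^{-1/2}$. The Gaussian integral gives

$$
\big|Ee^{\langle z+\mathrm i\theta,Y\rangle}\big|=e^{F(z)}\prod_i\det(I+M_i^2)^{-1/4}\le e^{F(z)}\prod_i\big(1+\tfrac12|\theta^{(i)}|^2\big)^{-1/4}.
$$

The numbers $\frac12|\theta^{(i)}|^2$ sum to $|\theta|^2$, and each is at most $C_1|\theta|^2/q$. By concavity of the logarithm, the last product is at most $(1+C_1|\theta|^2/q)^{-q/(4C_1)}$. The square root of this bound is at most $e^{-L^2/10}$ for $|\theta|>L$, and its integral over $\mathbb R^d$ is at most $(\pi\sqrt q)^d$. Thus

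$$
\int_{|\theta|>L}\big|Ee^{\langle z+\mathrm i\theta,Y\rangle}\big|\,d\theta\le e^{F(z)}e^{-L^2/11}.
\tag{7}
$$

Fourier inversion of the exponentially tilted law shows that the density of $Y$ at $z$ is

$$
f(z)=(2\pi)^{-d}\int e^{-\langle z+\mathrm i\theta,z\rangle}\,Ee^{\langle z+\mathrm i\theta,Y\rangle}\,d\theta.
$$

By Eq. (6), the integrand on $|\theta|\le L$ equals $(1+o(1))e^{-|z|^2/2-|\theta|^2/2}$. Its ratio to the integrand for $Y'$ is $1+o(\delta)$. Let $\phi$ be the standard Gaussian density in dimension $d$. Since $e^{-L^2/11}=o(\delta)$, Eq. (7) gives

$$
f(z)=(1+o(1))\phi(z),\qquad|f(z)-f'(z)|=o(\delta)\,\phi(z),
$$

uniformly for $|z|\le L$. Finally, Eq. (6) and a Chernoff bound in each coordinate give

$$
P(|Y|>L)\le2d\,e^{-L^2/(2d)+o(1)}\le\eta,
$$

and the same bound holds for $Y'$. ∎

### 4.3 From approximate to exact independence

For a measure $\nu$ on a product space, let $\nu_S$ denote its marginal on the coordinates in $S$.

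**Lemma 3.** *Fix $K$ and let $2\le k\le K\log q$. Let $\gamma$ be a product probability measure on a product of $q$ Euclidean spaces, of arbitrary dimensions. Suppose that $\nu$ is a probability measure such that $\nu_S$ and $\gamma_S$ are $(\delta,\eta)$-close for all $|S|\le2k$, where*

$$
\delta=12^{-k}q^{-(k+1)/2},\qquad\eta=e^{-\log^4q}.
$$

*Then there is a probability measure $\tilde\nu$ with $\tilde\nu_S=\gamma_S$ for all $|S|\le k$, whose total variation distance from $\nu$ tends to zero as $q\to\infty$.*

The proof is in Appendix B. The exponent $k/2$ is essential for our purpose: a correction that loses a factor $q^k$ would reach only half of $k_c$.

### 4.4 Proof of Theorem 2(b)

Condition (4) implies $k\le t^{-1}\log N$. Set

$$
D=k+\lceil C_0\log\log n\rceil,\qquad\delta_0=12^{-k}p^{-(k+1)/2},\qquad\eta_0=e^{-\frac12\log^5n}.
$$

For $n-2\le q\le p$,

$$
\log\Big[\delta_0^{-1}\,q\Big(\frac{\log^5q}{\sqrt q}\Big)^{D+1}\Big]\le-\frac{D-k}2\log q+O(\log n\log\log n).
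$$

The implied constant does not depend on $C_0$ once $n$ is large. We fix $C_0$ so that the right side is negative.

A standard Gaussian matrix can be written as $O_1(p\Lambda)^{1/2}O_2^{\rm T}$. Here $\Lambda$ is the diagonal matrix of eigenvalues, $O_1$ is a uniform $p\times n$ frame, $O_2$ is Haar orthogonal, and the three are independent.

On the event in (F1), apply Lemma 1 to the rescaled eigenvalues, moving $s$ of the original eigenvalues to $\lambda^*$. Its hypothesis follows from Eq. (4) with $C=23+C_0t$. The other eigenvalues stay within $o(1)$ of the Marchenko–Pastur interval, so they remain positive and differ from $\lambda^*$. Off this event, change nothing. Call the resulting diagonal matrix $\Lambda'$, and put

$$
\Xi'=O_1(p\Lambda')^{1/2}O_2^{\rm T}.
$$

We claim the following.

> **(∗)** For every fixed matrix $V_0$ of the appropriate height with $m\le2k$ orthonormal columns, each of $\Xi'V_0$ and $V_0^{\rm T}\Xi'$ has a law that is $(\delta_0,\eta_0)$-close to the standard Gaussian law.

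Condition on $\Lambda$. The law of $\Xi'V_0$ is invariant under left rotations. It is therefore obtained by a fixed randomized map from the law of its Gram matrix $pV^{\rm T}\Lambda'V$, where $V=O_2^{\rm T}V_0$. Lemma 2 with $q=n$ compares this with the unmodified matrix. For $V_0^{\rm T}\Xi'$, use right invariance and Lemma 2 with $q=p$, padding both spectra with $p-n$ zeros. Averaging over $\Lambda$ proves (∗).

Now apply Lemma 3 to the columns of $\Xi'$, or to its rows. The resulting market is exactly $k$-independent, and its law differs from that of $\Xi'$ by $o(1)$ in total variation. This proves Theorem 2(b).

### 4.5 Proof of Theorem 1(c)

By Eq. (2), we must obtain $\Gamma\to\Gamma_0$, where

$$
\Gamma_0=\tfrac2\alpha\Sigma^{1/2}Q\Sigma^{1/2},\qquad0\preceq\Gamma_0\preceq(1-1/\alpha)I.
$$

After a fixed rotation of the columns of $B$, we may assume that $\Gamma_0=(1-1/\alpha)\,{\rm diag}(\cos^2\vartheta_1,\cos^2\vartheta_2)$. Complete $B$ to an orthogonal matrix $(B,B_\perp)$.

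Let $G$ be the matrix $\Xi'$ of Section 4.4, built with $n-2$ columns, $s=2$ and $\lambda^*=0$. Condition (4) with $t=t_*$ holds when $k\le k_c-C\log\log N$, for a suitable $C$. Let $Z=(z_1,z_2)$ be an independent standard Gaussian $p\times2$ matrix, and put

$$
\Xi^0=ZB^{\rm T}+GB_\perp^{\rm T}.
$$

If $G$ were standard Gaussian, then $\Xi^0$ would be too. Any $2k$ columns of $\Xi^0$ depend on $G$ only through $GV_0$, for a fixed frame $V_0$ with $2k$ columns. Any $2k$ rows depend only on the corresponding rows of $G$ and $Z$. By (∗), all these marginals are $(\delta_0,\eta_0)$-close to Gaussian.

With probability tending to one, $\ker G$ has dimension two. We use this kernel to prescribe $\Gamma$. Let $\mathcal R$ be the range of $G$, and let $P$ be the projection onto $\mathcal R^\perp$. Since $Z$ is independent of $G$,

$$
Z^{\rm T}PZ/p\to(1-1/\alpha)I
$$

in probability. Choose orthonormal vectors $e_1,e_2\in\mathcal R^\perp$ orthogonal to $z_1,z_2$, and put

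$$
h_j=\sin\vartheta_j\,\frac{Pz_j}{|Pz_j|}+\cos\vartheta_j\,e_j\qquad(j=1,2).
$$

These vectors are asymptotically orthonormal, and $z_i^{\rm T}h_j/\sqrt p\to\sqrt{1-1/\alpha}\,\sin\vartheta_j\,\delta_{ij}$.

For a $p\times(n-2)$ matrix $\Delta$, let $P_\Delta$ be the projection onto $(\mathcal R+\Delta\ker G)^\perp$. If $\Delta$ maps $\ker G$ onto ${\rm span}(h_1,h_2)$, then

$$
\dim(\mathcal R+\Delta\ker G)=n-2,\qquad\|Z^{\rm T}P_\Delta Z/p-\Gamma_0\|<\epsilon_n
\tag{8}
$$

with probability tending to one, for some deterministic $\epsilon_n\to0$. The conditions in Eq. (8) are open in $\Delta$. We may therefore take $\Delta$ to be the first rational matrix, in a fixed enumeration, that satisfies them. If there is none, take $\Delta=0$. Define

$$
\Xi^\tau=ZB^{\rm T}+(G+\tau\Delta)B_\perp^{\rm T}.
$$

Fix $n$ and let $\tau\downarrow0$. On the event (8), the range of $G+\tau\Delta$ converges to $\mathcal R+\Delta\ker G$. By Eq. (1), the matrix $\Gamma$ of $\Xi^\tau$ then converges to $Z^{\rm T}P_\Delta Z/p$.

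To control the marginals, split the law of any $2k$ columns or rows of $\Xi^0$ according to the countably many values of $\Delta$. Passing to $\Xi^\tau$ translates each piece by a vector tending to zero. The singular parts of the pieces have total mass at most $\eta_0$, by closeness to a Gaussian law. Translation is continuous in $L^1$, so for small $\tau$ the probability of every event changes by at most $2\eta_0$.

We can thus choose $\tau_n>0$ so small that $\Gamma\to\Gamma_0$ in probability and all these marginals of $\Xi^{\tau_n}$ are $(\delta_0,5\eta_0)$-close to Gaussian. Applying Lemma 3 to the columns or to the rows proves Theorem 1(c).

## 5. Discussion

### 5.1 Opportunity loss

For $k\ge2$, the expected risk of every fixed portfolio is the same as in the reference market. The annealed minimum therefore satisfies $\varepsilon_{\rm OR}\to\frac\alpha{\alpha-1}a^{\rm T}Q_*a$.

Let $a\ne0$ and $\kappa=\varepsilon_{\rm OR}/\varepsilon$. Theorem 1(a) gives $\kappa\ge\alpha/(\alpha-1)-o_P(1)$ as soon as $k\to\infty$. Theorem 1(b) gives equality in the limit. In the Gaussian setting of Theorem 1(c), taking $Q$ to be a multiple of $Q_*$ produces every limit in $[\alpha/(\alpha-1),\infty]$.

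### 5.2 Optimal ratio of the risk-free asset

When $Q_N$ has a positive definite limit, the minimizer $\rho^*$ of Eq. (2) converges to the minimizer for that limit. Under Theorem 1(b), this is the value found in [5].

Under Theorem 1(c), any limit $\rho_0\in\mathbb R$ is possible when $R\ne R_0$. Indeed, choose a positive definite $Q$ for which $(1-\rho_0,R-\rho_0R_0)$ and $(1,R_0)$ are orthogonal, and scale it so that $Q\preceq Q_*$. Thus the distributions of all groups of $k$ assets do not even determine whether the investor should lend or borrow.

### 5.3 Hidden risk-free assets

A vector in $\ker W$ corresponds to a portfolio of risky assets whose return equals its mean in all $p$ periods. For $k=O(\log N)$, Theorem 2(a) at $t=t_*$ gives

$$
E\dim\ker W\le20\sqrt\alpha\,N\alpha^{-k/2}.
$$

For Gaussian returns below the threshold, Theorem 2(b) attains this bound up to a power of $\log N$. The threshold $k_c$ is the point at which $N\alpha^{-k/2}=1$.

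The rate of an asymptotically riskless portfolio can also be prescribed. In Theorem 1(c), choose a small rank-one $Q$ that vanishes on $(1,R')$. Then a fully invested portfolio of risky assets has expected return $R'$ and vanishing risk per asset.

### 5.4 Relation to earlier results

Suppose that $k/\log N\to c\in(0,\infty)$. By Theorem 2(a), with probability tending to one the spectrum lies within $o(1)$ of the interval with endpoints

$$
\max\Big\{0,\ 1+\frac1\alpha-\frac{2\cosh(1/c)}{\sqrt\alpha}\Big\},\qquad1+\frac1\alpha+\frac{2\cosh(1/c)}{\sqrt\alpha}.
$$

For Gaussian returns, Theorem 2(b) shows that neither endpoint can be improved. Consequently, the Bai–Yin limits [6] hold in probability for all $k$-independent Gaussian markets if and only if $k/\log N\to\infty$. The formula (3) needs less, because it survives as long as the outliers stay away from zero.

Our hypothesis concerns whole assets or whole periods. One could instead assume limited independence of individual returns. Our examples have $k$-wise independent entries, and Section 3 uses only moments of degree at most $2k$. For Gaussian entries, the threshold under that weaker hypothesis therefore lies between $(1-o(1))k_c$ and $(2+o(1))k_c$. We have not determined its constant.

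## 6. Conclusions

For Gaussian returns, the macroscopic formula of [5] requires independence of every $2\log N/\log\alpha$ assets, or of that many periods, up to $O(\log\log N)$. This amount also suffices for subgaussian returns. Below the threshold, with $k\to\infty$, the deterministic limits of the minimal risk in Gaussian markets are exactly the nonnegative quadratic forms dominated by that formula.

Our counterexamples are existence results for each sample length, and they rely on rotational invariance. It remains open whether the same threshold is necessary for other laws, such as binary returns, or when $k$-independence is imposed across assets and periods simultaneously.

## Appendix A. Proof of Lemma 1

Replace the first $s$ numbers lying in $[-1,1]$ by $y^*$. This changes $\sum_iT_j(y_i)$ by an amount $\Delta_j$ with $|\Delta_j|\le2se^{tD}$ for $j\le D$.

Let $\mathcal I$ index the remaining numbers in $[-1,1]$. Each subinterval of length $\log^{-3}n$ still contains at least $n/(2\log^5n)$ of them. For $i\in\mathcal I$, we move $y_i$ by $P_\beta(y_i)$, where

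$$
P_\beta=\sum_{l=1}^D\beta_lT_l',\qquad\beta\in\mathbb R^D.
$$

It suffices to solve

$$
\sum_{i\in\mathcal I}\big[T_j(y_i+P_\beta(y_i))-T_j(y_i)\big]=-\Delta_j\qquad(1\le j\le D).
$$

Write the left side as $M\beta+H(\beta)$, where $M_{jl}=\sum_{i\in\mathcal I}T_j'(y_i)T_l'(y_i)$ and $H(0)=0$.

The polynomials $T_l'/l$ are orthonormal for the semicircle probability law on $[-1,1]$, so $\|P_\beta\|_\infty\ge|\beta|$. Markov's inequality $\|P_\beta'\|_\infty\le D^2\|P_\beta\|_\infty$ shows that $|P_\beta|\ge|\beta|/2$ on a subinterval of length $1/(2D^2)\ge\log^{-3}n$. Hence

$$
M\succeq\frac n{8\log^5n}\,I.
$$

Let $|\beta|\le r=\log^{-16}n$. Since $|T_l'|\le l^2$ on $[-1,1]$, each displacement is at most $D^{5/2}r\le D^{-2}$. On $[-1-D^{-2},1+D^{-2}]$ we have $|T_j''|\le CD^4$. The Jacobian of $H$ therefore has norm at most $CnD^{10}r$.

It follows that the map $\beta\mapsto-M^{-1}(\Delta+H(\beta))$ has Lipschitz constant $O(1/\log n)$ on the ball $|\beta|\le r$. Its value at zero has norm at most $16\sqrt D\log^{-17}n\le r/2$. It is thus a contraction of the ball into itself. Its fixed point solves the equations and is measurable as a limit of iterates. The displacements are at most $D^{5/2}r=o(1)$. ∎

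## Appendix B. Proof of Lemma 3

There are at most $q^j$ index sets of size at most $j$, for $j\ge2$. We first remove exceptional configurations, and then adapt the duality argument of [14].

**Step 1: Bounded marginal densities.** For $|S|\le2k$, let $E_S$ be the positive set in a Hahn decomposition of $\nu_S-2\gamma_S$. Then

$$
\nu_S(E_S)\le\tfrac{1+\delta}2\nu_S(E_S)+\eta,
$$

so $\nu_S(E_S)\le3\eta$. Let $\nu^1$ be the restriction of $\nu$ to the event that $x_S\notin E_S$ for all $|S|\le2k$. The removed mass is at most $3q^{2k}\eta$.

For these sets $S$, the measure $\nu^1_S$ has a density $L_S\le2$ with respect to $\gamma_S$. The two measures are $(\delta,\eta_1)$-close, where $\eta_1=5q^{2k}\eta$. Testing this on $\{L_S>1+2\delta\}$ and $\{L_S<1-2\delta\}$ gives

$$
\gamma(|L_S-1|>2\delta)\le2\eta_1/\delta.
$$

**Step 2: Uniformly small marginal errors.** For $|S|\le k$, define events $F_S$ by downward induction on $|S|$:

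$$
F_S=\{|L_S-1|>2\delta\}\cup\Big\{\sum_{T\supsetneq S,\ |T|\le k}\gamma(F_T\mid x_S)>\delta\Big\}.
$$

The event $F_S$ depends only on $x_S$. Markov's inequality gives

$$
\gamma(F_S)\le\frac{2\eta_1}\delta+\frac{q^k}\delta\max_{T\supsetneq S}\gamma(F_T),
$$

where the last term is absent when $|S|=k$. Iterating,

$$
\gamma(F_S)\le\frac{2\eta_1}\delta\Big(\frac{2q^k}\delta\Big)^k=\eta\,e^{O(\log^3q)}.
$$

Let $\mathcal G$ be the complement of $\bigcup_SF_S$. Since $L_S\le2$, both $\gamma(\mathcal G^c)$ and $\nu^1(\mathcal G^c)$ tend to zero.

Put $\sigma=(\nu^1-\gamma)|_{\mathcal G}$, and fix $|S|\le k$. The density of $\sigma_S$ vanishes on every $F_H$ with $H\subseteq S$. Elsewhere, its absolute value is at most

$$
2\delta+3\sum_{T\not\subseteq S,\ |T|\le k}\gamma(F_T\mid x_S).
$$

Here we used $\nu^1_{S\cup T}\le2\gamma_{S\cup T}$, which holds because $|S\cup T|\le2k$. Since $\gamma$ is a product measure, $\gamma(F_T\mid x_S)=\gamma(F_T\mid x_{S\cap T})$. Group the terms by $H=S\cap T$. Each group sums to at most $\delta$, because the point lies outside $F_H$. Therefore

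$$
\Big|\frac{d\sigma_S}{d\gamma_S}\Big|\le2^{k+2}\delta\qquad(|S|\le k).
\tag{9}
$$

**Step 3: An inequality for sums of local functions.** Let $f$ be a finite sum of bounded measurable functions, each depending on at most $k$ coordinates. Write its Hoeffding decomposition as $f=\sum_{|S|\le k}f_S$. Thus $f_S$ depends only on $x_S$ and has mean zero under $\gamma$ in each of its variables. We claim that

$$
\sum_S\|f_S\|_{L^1(\gamma)}\le6^kq^{k/2}\|f\|_{L^1(\gamma)}.
\tag{10}
$$

This is a weak form of Bourgain's square function inequality [18], and we include a proof with explicit constants.

Let $x,x'$ be independent with law $\gamma$. For $\zeta\in\{\pm1\}^q$, let $x^\zeta$ have $i$th coordinate $x_i$ if $\zeta_i=1$, and $x_i'$ otherwise. The function $\Phi(\zeta)=f(x^\zeta)$ has degree at most $k$. Moreover,

$$
E[f(x^\zeta)\mid x_S]=\sum_{T\subseteq S}f_T(x_T)\prod_{i\in T}\frac{1+\zeta_i}2.
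$$

Its Walsh coefficients therefore satisfy $E[\hat\Phi(S)\mid x_S]=2^{-|S|}f_S(x_S)$.

Bonami's inequality $\|\Phi\|_4\le3^{k/2}\|\Phi\|_2$ [19, Chapter 9] and Hölder's inequality give $\|\Phi\|_2\le3^k\|\Phi\|_1$, with norms taken over uniform $\zeta$. Hence

$$
\sum_S\|f_S\|_1\le2^kE\sum_S|\hat\Phi(S)|\le2^kq^{k/2}E\|\Phi\|_2\le6^kq^{k/2}\|f\|_1.
$$

**Step 4: Exact correction.** Equations (9) and (10) give

$$
\Big|\int f\,d\sigma\Big|\le\tau\|f\|_{L^1(\gamma)},\qquad\tau=4q^{-1/2}.
$$

By the Hahn–Banach theorem, there is a function $\varphi$ with $|\varphi|\le\tau$ such that $\int f\,d\sigma=\int f\varphi\,d\gamma$ for all such $f$. Define the nonnegative measure

$$
\tilde\nu=\frac{\nu^1|_{\mathcal G}+\gamma|_{\mathcal G^c}+(\tau-\varphi)\gamma}{1+\tau}.
$$

The first two terms in the numerator sum to $\gamma+\sigma$. Hence $\int f\,d\tilde\nu=\int f\,d\gamma$ for all such $f$. In particular, $\tilde\nu$ is a probability measure with the required marginals. Both $\nu$ and $\tilde\nu$ dominate $(1+\tau)^{-1}\nu^1|_{\mathcal G}$, whose mass tends to one. Their total variation distance therefore tends to zero. ∎
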